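# THE NUMBER OF SEPARABLE SUBPROBLEMS NEEDED FOR NONSEPARABLE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many separable piecewise-linear programs over a polyhedron are needed to minimize a known nonseparable convex function on it. Let the objective be a maximum of $m$ convex functions whose gradients are $L$-Lipschitz and differ from one another by at most $G$, and let a feasible point within distance $R$ of an optimum be given. We show that $O(1+(GR\sqrt{\ln 2m}/\varepsilon)^{2/3}+R\sqrt{L/\varepsilon})$ subproblems give absolute error $\varepsilon$. Smoothing needs order $1/\varepsilon$. For minimizing $\|Mx\|_p$ with an $m\times n$ matrix $M\ge0$ over a polyhedron in the nonnegative orthant, $O((n\ln 2mn)^{1/3}\varepsilon^{-2/3})$ subproblems give relative error $\varepsilon$, whatever the data. For an arbitrary absolute norm, $O(\sqrt{n\ln(2n)/\varepsilon})$ suffice. Lower bounds are proved for all methods, randomized or not, that reach the feasible set only through separable convex subproblems. They match the first bound in sufficiently high dimension, and the second for $p=\infty$ at fixed accuracy, up to the cube root of a logarithm. Only subproblems are counted. The work between them includes finding approximate centroids of log-concave densities.

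## 1. Introduction

The problems treated here have the form

$$\text{(NLP)}\qquad \min_x\ f(x)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n \mid Ax\le b\},$$

where $f$ is convex and finite on $\mathbb R^n$ and the minimum $f^*$ is attained. A *separable subproblem* is a problem

$$\min\ \sum_j\psi_j(x_j)\quad\text{s.t.}\quad x\in X,$$

in which each $\psi_j$ is closed and convex. The value $+\infty$ is allowed, so trust region bounds are included. If the $\psi_j$ are piecewise-linear, this is a linear program whose columns are copies of those of $A$. Network structure is therefore kept, and the subproblem decomposes whenever $X$ is a product.

These properties motivate the trust region method of [Meyer 85], which replaces a nonseparable objective by a sequence of separable ones. That report proves convergence, but gives no bound on the number of subproblems. It also covers terms $\max\{c_1,\dots,c_m\}$, but does so by keeping the maximum inside the subproblem, which is then no longer separable. We ask how many subproblems are needed if all of them must be separable. The answers are as follows.

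1. Let $f=\max_r c_r$, where the $m$ convex functions $c_r$ have $L$-Lipschitz gradients that differ by at most $G$ on $X$. From a feasible point within distance $R$ of an optimum, $O(1+(GR\sqrt{\ln 2m}/\varepsilon)^{2/3}+R\sqrt{L/\varepsilon})$ subproblems give error $\varepsilon$ (section 4).
2. If $f(x)=\|Mx\|_p$ with $M\ge0$ and $X\subset\mathbb R^n_+$, then $O((n\ln 2mn)^{1/3}\varepsilon^{-2/3})$ subproblems give relative error $\varepsilon$. If $f$ is any absolute norm, $O(\sqrt{n\ln(2n)/\varepsilon})$ do so (section 5).
3. Suppose that $X$ is accessible only through separable subproblems. Then the powers of $GR/\varepsilon$ and $LR^2/\varepsilon$ in the first result cannot be lowered when $n$ and $m$ are large. Nor can the power $n^{1/3}$ in the second when $p=\infty$ (section 6).

The best earlier bounds that we know for general $X$ count projections, which are separable subproblems. For the first class, smoothing [Nesterov 05] takes $O(GR\sqrt{\ln m}/\varepsilon+R\sqrt{L/\varepsilon})$ projections. For any $G$-Lipschitz convex function, [Thekumparampil, et al 20] take $O(GR/\varepsilon)$. The second class with $p=\infty$ is fractional packing. There [Bienstock and Iyengar 06] use $O(\sqrt{\nu n\ln m}/\varepsilon)$ separable programs, where $\nu$ is the largest number of nonzeros in a row of $M$. The diagonal scaling of [Nesterov 08] reduces this to $\sqrt n/\varepsilon$, apart from logarithms. Better bounds are available for special structures, such as a product of a few blocks [Chen, et al 25].

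The exponents $1/3$ and $2/3$ have appeared in other models. They occur in $\ell_\infty$ minimization over an *affine* set by reweighted least squares [Christiano, et al 11], [Ene and Vladu 19]. They also occur when the feasible set is simple and accesses to the *objective* are counted [Carmon, et al 21], [Kornowski and Shamir 25], [Karmarkar, et al 26]. Here the objective is known and the feasible set is arbitrary.

Section 2 shows that each subproblem yields a cutting plane with a margin, and section 3 builds the algorithm on that fact.

## 2. Piecewise-linear subproblems and cutting planes

Throughout, $\|\cdot\|$ is the Euclidean norm. Fix a curvature $\lambda>0$, a tolerance $\eta>0$, and a trust region $B:=\{x\mid \|x\|_\infty\le R\}$ that meets $X$. Put $\kappa:=\max\{1,n\lambda R^2/\eta\}$.

Given $\bar x$ and $\bar y$, consider the separable function

$$q(x):=\bar y\cdot(x-\bar x)+\tfrac\lambda2\|x-\bar x\|^2 .$$

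Let $\tilde q$ be obtained by interpolating each term of $q$ linearly on $\lceil4\kappa\rceil$ equal segments of $[-R,R]$. The subproblem that we use is

$$PL(\bar x,\bar y)\qquad \min\ \tilde q(x)\quad\text{s.t.}\quad x\in X\cap B .$$

(Section 7 reduces the number of segments to $O(\ln 2\kappa)$.)

**Lemma 1:** Every optimal solution $x$ of $PL(\bar x,\bar y)$ satisfies

$$\big(\bar y+\lambda(x-\bar x)\big)\cdot(x'-x)\ge-\eta/2\qquad\text{for all }x'\in X\cap B. \tag{1}$$

Pf: The segment length $h$ is at most $R/(2\kappa)$. Each one-sided slope of a term of $\tilde q$ differs from the derivative of the corresponding term of $q$ by at most $\lambda h/2$. The directional derivative of $\tilde q$ at $x$ toward $x'$ is nonnegative, and $\|x'-x\|_1\le2nR$. Hence $\nabla q(x)\cdot(x'-x)\ge-\lambda hnR\ge-\eta/2$. ∎

The pair $(\bar x,\bar y)$ will be generated from a single vector $w$ by

$$\bar x:=\arg\min_{x\in\mathbb R^n}\ \{f(x)+\tfrac\lambda2\|x\|^2-w\cdot x\},\qquad \bar y:=w-\lambda\bar x\in\partial f(\bar x). \tag{2}$$

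This computation does not involve $X$. Together, (2) and $PL(\bar x,\bar y)$ are the two halves of a Douglas–Rachford step [Lions and Mercier 79]. Such steps are known to produce separating hyperplanes [Eckstein and Svaiter 08]. What we need is a margin for the separation.

**Lemma 2:** Let $(\bar x,\bar y)$ be given by (2), let $x$ satisfy (1), and put $d:=x-\bar x$. Suppose that $x^*\in X\cap B$ and that $\hat x,\hat y$ satisfy

$$\hat y\in\partial f(\hat x),\qquad \hat y\cdot(x-\hat x)\ge0,\qquad f(\hat x)>f(x^*)+\eta .$$

Then $d\ne0$, and the point $w^*:=\lambda x^*+\hat y$ satisfies $d\cdot(w^*-w)\ge\sqrt{2\lambda\eta}\,\|d\|$.

Pf: The two subgradient inequalities, and (1) with $x'=x^*$, give

$$\begin{aligned}
f(\bar x)&\ge f(\hat x)+\hat y\cdot(\bar x-\hat x)\ \ge\ f(\hat x)-\hat y\cdot d,\\
f(x^*)&\ge f(\bar x)+\bar y\cdot(x^*-\bar x),\\
\bar y\cdot(x^*-\bar x)&\ge\bar y\cdot d-\lambda d\cdot(x^*-\bar x)+\lambda\|d\|^2-\eta/2 .
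\end{aligned}$$

Add these and use $w=\lambda\bar x+\bar y$ to obtain

$$d\cdot(w^*-w)\ \ge\ f(\hat x)-f(x^*)-\eta/2+\lambda\|d\|^2\ >\ \eta/2+\lambda\|d\|^2 .$$

The right side is positive and is at least $\sqrt{2\lambda\eta}\,\|d\|$. ∎

The ordinary splitting method now takes a step from $w$ along $d$. Its analysis is governed by the *distance* to $w^*$. We shall use more information, namely that $w^*$ lies near a known set of small Gaussian width.

For a compact convex set $K$, let $\omega(K):=E\max_{y\in K}\xi\cdot y$, where $\xi$ is standard normal in $\mathbb R^n$. Three known facts are required.

- **(F1)** A closed halfspace containing the centroid of a log-concave probability density has probability at least $1/e$ [Lovász and Vempala 07].
- **(F2)** $E\exp\max_{y\in K}(\xi\cdot y-\frac12\|y\|^2)\le\exp\omega(K)$ [McMullen 91], [Vitale 96].
- **(F3)** If $K$ is the convex hull of $m$ points in a ball of radius $G$, then $\omega(K)\le G\sqrt{2\ln m}$. This is the usual bound on a maximum of normal variables.

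**Lemma 3:** Let $\sigma>0$ and $V_0(w):=\operatorname{dist}(w,K)^2/(2\sigma^2)$. For $i=1,\dots,T$, let $w^i$ be the centroid of the density proportional to $e^{-V_{i-1}}$, let $e^i$ be any unit vector, and put

$$V_i(w):=V_{i-1}(w)+\max\{0,\ 1-e^i\cdot(w-w^i)/\sigma\}. \tag{3}$$

If some $w^*$ satisfies $e^i\cdot(w^*-w^i)\ge2\sigma$ for all $i$, then

$$T\le7\left(\frac{\omega(K)}{\sigma}+\frac{\operatorname{dist}(w^*,K)^2}{2\sigma^2}\right).$$

Pf: Each $V_i$ is convex and grows quadratically. Let $Z_i:=(2\pi\sigma^2)^{-n/2}\int e^{-V_i}$. The substitution $w=\sigma\xi$ turns $Z_0$ into the left side of (F2) for the set $K/\sigma$. Thus $\ln Z_0\le\omega(K)/\sigma$.

By (F1), the halfspace $e^i\cdot(w-w^i)\le0$ carries at least one third of $Z_{i-1}$. The term added in (3) is at least 1 there, and it is nonnegative elsewhere. So $Z_i\le(1-\frac13(1-e^{-1}))Z_{i-1}$, whence

$$\ln Z_T\le\omega(K)/\sigma-0.236\,T .$$

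For a bound in the other direction, substitute $w=w^*+\sigma\xi$ and apply Jensen's inequality:

$$\ln Z_T=\ln E\exp\big(\tfrac12\|\xi\|^2-V_T(w^*+\sigma\xi)\big)\ \ge\ \tfrac n2-E\,V_T(w^*+\sigma\xi).$$

Let $y$ be the point of $K$ nearest to $w^*$. Then

$$E\,V_0(w^*+\sigma\xi)\le\frac{E\|w^*-y+\sigma\xi\|^2}{2\sigma^2}=\frac{\|w^*-y\|^2}{2\sigma^2}+\frac n2 .$$

Each term added in (3) has expectation at most $E\max\{0,-1-e^i\cdot\xi\}<0.084$. Therefore

$$\ln Z_T\ge-\operatorname{dist}(w^*,K)^2/(2\sigma^2)-0.084\,T .$$

The result follows, since $0.236-0.084>1/7$. ∎

The dimension cancels in this proof, in contrast with the usual analysis of the center of gravity method (see [Bertsimas and Vempala 04]). The integral $Z_0$ is the Wills functional of a multiple of $K$, whose role in Gaussian prediction is described in [Mourtada 23]. Volumes of neighborhoods of a convex set have served as potentials in contextual search [Liu, et al 21].

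## 3. A piecewise-linear centroid algorithm

The algorithm keeps a log-concave density on the possible positions of $w^*$. Its centroid determines the next subproblem, and the solution of that subproblem updates the density. The trust region stays fixed, and there is no ratio test.

**Algorithm PLC**

(0) Let $\lambda,\eta,R$, a compact convex set $K$, a positive integer $T$, and a point $z\in X$ be given. Set $\sigma=\sqrt{\lambda\eta/2}$, define $V_0$ as in Lemma 3, and set $i=1$.

(1) Let $w^i$ be the centroid of the density proportional to $e^{-V_{i-1}}$. Compute $(\bar x^i,\bar y^i)$ from $w^i$ by (2).

(2) Solve $PL(\bar x^i,\bar y^i)$, obtaining $x^i$. Let $e^i$ be the unit vector along $x^i-\bar x^i$, or any unit vector if this difference is zero.

(3) Define $V_i$ by (3). If $i<T$, increase $i$ by one and go to step (1).

(4) Return a minimizer $\hat x$ of $f$ over the convex hull of $z,x^1,\dots,x^T$. ∎

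Only step (2) involves $X$, and $\hat x$ is feasible. By the optimality condition for step (4), there is a $\hat y\in\partial f(\hat x)$ with

$$\hat y\cdot(x-\hat x)\ge0\qquad\text{for }x=z,x^1,\dots,x^T. \tag{4}$$

**Theorem 1:** Let $x^*\in X\cap B$, and let $\hat y\in\partial f(\hat x)$ satisfy (4). If

$$T>\frac{10\,\omega(K)}{\sqrt{\lambda\eta}}+\frac{7\operatorname{dist}(\lambda x^*+\hat y,\,K)^2}{\lambda\eta}, \tag{5}$$

then $f(\hat x)\le f(x^*)+\eta$.

Pf: Suppose not. Then Lemmas 1 and 2 apply at every iteration, with the *same* point $w^*=\lambda x^*+\hat y$. They give $e^i\cdot(w^*-w^i)\ge\sqrt{2\lambda\eta}=2\sigma$ for all $i$. Since $7\sqrt2<10$, Lemma 3 contradicts (5). ∎

The point $w^*$ depends on the whole run. This does no harm, because Lemma 3 holds for every sequence of vectors $e^i$.

## 4. Maxima of differentiable convex functions

We now turn to the non-differentiable terms considered in [Meyer 85].

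**Theorem 2:** Let $f=\max\{c_1,\dots,c_m\}$, where each $c_r$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient, and $\|\nabla c_r(x)-\nabla c_1(x)\|\le G$ for all $x\in X$ and all $r$. Suppose that $G,L,R$ are given, along with a feasible point within distance $R$ of an optimal solution. Then a feasible point with $f\le f^*+\varepsilon$ can be found with

$$O\left(1+\Big(\frac{GR\sqrt{\ln 2m}}{\varepsilon}\Big)^{2/3}+R\sqrt{\frac L\varepsilon}\right)$$

separable piecewise-linear subproblems. The implied constant is absolute.

Pf: Translate the given point to the origin, and let $x^*$ be optimal with $\|x^*\|\le R$.

*Halving the error.* Suppose that $z\in X$ and $f(z)\le f^*+2\eta$. Let $K$ be the convex hull of the vectors $\nabla c_r(z)$. By (F3), $\omega(K)\le\omega_0:=G\sqrt{2\ln m}$. Run PLC with

$$N:=1+(\omega_0R/\eta)^{2/3}+R\sqrt{L/\eta},\qquad \lambda:=N\eta/R^2,\qquad T:=\lfloor80N\rfloor+1 .$$

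Write $\hat y=\sum_r\theta_r\nabla c_r(\hat x)$, a convex combination over the indices active at $\hat x$. A convex function with an $L$-Lipschitz gradient satisfies

$$\|\nabla c_r(z)-\nabla c_r(\hat x)\|^2\le2L\,[\,c_r(z)-c_r(\hat x)-\nabla c_r(\hat x)\cdot(z-\hat x)\,].$$

Average with the weights $\theta_r$ and use (4) with $x=z$. This gives

$$\operatorname{dist}(\hat y,K)^2\le\Big\|\sum_r\theta_r\nabla c_r(z)-\hat y\Big\|^2\le2L\,[f(z)-f(\hat x)]\le4L\eta .$$

Hence $\operatorname{dist}(\lambda x^*+\hat y,K)^2\le2\lambda^2R^2+8L\eta$. The right side of (5) is then at most

$$\frac{10\,\omega_0R}{\eta\sqrt N}+14N+\frac{56LR^2}{N\eta}\ \le\ 80N .$$

By Theorem 1, $f(\hat x)\le f^*+\eta$.

*Starting.* Put $\lambda_0:=L+G/R$ and $g:=\nabla c_1(0)$. If $\lambda_0=0$, then $f$ is affine and one subproblem suffices. Otherwise, for all $x$,

$$-G\|x\|\ \le\ f(x)-f(0)-g\cdot x\ \le\ G\|x\|+\tfrac L2\|x\|^2\ \le\ \tfrac12GR+\tfrac{\lambda_0}2\|x\|^2 .$$

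Let $z$ solve $PL(0,g)$ with $\lambda=\lambda_0$ and $\eta=\lambda_0R^2$. By (1),

$$g\cdot(z-x^*)\le\lambda_0\,z\cdot(x^*-z)+\tfrac12\lambda_0R^2\le\lambda_0R^2-\tfrac{\lambda_0}2\|z\|^2 .$$

The last two displays give $f(z)-f^*\le LR^2+\frac52GR$.

*Summing.* Halve this error bound until it is at most $\varepsilon$. The second and third terms of $N$ form geometric series, whose last terms have $\eta>\varepsilon/2$. The number of halvings is logarithmic in $(LR^2+GR)/\varepsilon$, so it is also within the stated bound. ∎

A differentiable convex function plus finitely many terms $\max\{c,0\}$ is itself a maximum of differentiable convex functions. It is therefore covered when the gradients obey the stated bounds.

## 5. Objective functions that are norms

For monotone objectives, the constants $G$ and $R$ can be eliminated by scaling the variables, which preserves separability. A norm is *absolute* if its value depends only on the absolute values of the coordinates. The scalings below are diagonal versions of John's ellipsoid and of the factorization in [Lozanovskii 69]; compare [Nesterov 08].

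**Theorem 3:** Let $0<\varepsilon\le1$. A feasible point with $f\le(1+\varepsilon)f^*$ can be found with the following numbers of separable piecewise-linear subproblems.

(a) $O((n\ln 2mn)^{1/3}\varepsilon^{-2/3})$, if $X\subset\mathbb R^n_+$ and $f(x)=\|Mx\|_p$. Here $1\le p\le\infty$, and $M$ is a nonnegative $m\times n$ matrix with no zero column.

(b) $O(\sqrt{n\ln(2n)/\varepsilon})$, if $f$ is any absolute norm.

The implied constants are absolute.

Pf: Let $U\subset\mathbb R^n_+$ be compact and convex with a positive element, and let $s$ maximize $\prod_js_j$ over $U$. The optimality condition for $\sum_j\ln s_j$ is

$$\sum_js_j'/s_j\le n\qquad\text{for all }s'\in U. \tag{6}$$

Let $B_1$ be the unit ball of $\|\cdot\|_1$, so that $\omega(B_1)\le\sqrt{2\ln2n}$ by (F3). We first assume that a bound $\tau\ge f^*$ is known, and seek absolute error $\eta$. There are three cases.

*Part (a), $p\ge2$.* Let $M^{(2)}$ be the entrywise square of $M$. Take

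$$U:=\{s\ge0\mid\|M^{(2)}s\|_{p/2}\le1\},$$

and pass to the variables $x_j/\sqrt{s_j}$. If $x\ge0$ and $f(x)\le1$ in the old variables, then $(x_j^2)_j\in U$, because $M\ge0$. So (6) shows that in the new variables

$$\|x\|\le\sqrt n\,f(x)\qquad\text{for }x\ge0 .$$

The rows $M_r$ of the scaled matrix satisfy $\|(\|M_r\|)_r\|_p\le1$. Hence $f(x)\le\|x\|$. Moreover the set $K:=\partial f(0)$, which contains every subgradient of $f$, has

$$\omega(K)=E\|M\xi\|_p\le E\max_{r:\,M_r\ne0}\frac{|M_r\cdot\xi|}{\|M_r\|}\le\sqrt{2\ln2m}.$$

Take $R:=\sqrt n\,\tau$, $N:=(\tau\sqrt{2n\ln2m}/\eta)^{2/3}$ and $\lambda:=N\eta/R^2$. The distance in (5) is at most $\lambda R$, so the right side of (5) is at most $17N$.

*Part (a), $p<2$.* Replace $f$ by the absolute norm $\|M|x|\|_p$, which agrees with it on $X$. For $v\ge0$, each function $(\sum_jM_{rj}\sqrt{v_j})^2$ is concave. It follows that $v\mapsto f(\sqrt v)$ is concave, where the square root is taken coordinatewise. Take

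$$U:=\Big\{s\ge0\ \Big|\ \sum_j\sqrt{s_j}\,x_j\le f(x)\text{ for all }x\ge0\Big\}.$$

This set is compact and has a positive element. To check convexity, let $s=\theta s'+(1-\theta)s''$ with $s',s''\in U$ and $0<\theta<1$, and let $x\ge0$. Put $x_j'=x_j\sqrt{s_j'/s_j}$ and $x_j''=x_j\sqrt{s_j''/s_j}$, with $x_j'=x_j''=x_j$ if $s_j=0$. Then $\theta x_j'^2+(1-\theta)x_j''^2=x_j^2$, and

$$\sum_j\sqrt{s_j}\,x_j=\theta\sum_j\sqrt{s_j'}\,x_j'+(1-\theta)\sum_j\sqrt{s_j''}\,x_j''\le\theta f(x')+(1-\theta)f(x'')\le f(x).$$

Every subgradient $y$ of $f$ has $(y_j^2)_j\in U$. In the variables $\sqrt{s_j}\,x_j$ we therefore have $\|x\|_1\le f(x)$, and by (6) all subgradients have length at most $\sqrt n$. Take

$$R:=\tau,\qquad N:=(\tau\sqrt{2n\ln2n}/\eta)^{2/3},\qquad \lambda:=n/(N\eta),\qquad K:=\lambda\tau B_1 .$$

The distance in (5) is at most $\sqrt n$, and the right side of (5) is again at most $17N$.

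*Part (b).* Take $U:=\{s\ge0\mid f(s)\le1\}$ and pass to the variables $x_j/s_j$. An absolute norm is monotone on $\mathbb R^n_+$. This and (6) give

$$\|x\|_1/n\le f(x)\le\|x\|_\infty .$$

Thus all subgradients lie in $B_1$, and $x^*\in n\tau B_1$. Take $R:=n\tau$, $\lambda:=1/(n\tau)$ and $K:=2B_1$. The distance in (5) is zero, and the right side of (5) is at most $20\sqrt{2n\ln(2n)\,\tau/\eta}$.

*Finding $\tau$.* We now have a run of PLC that attains error $\eta$ whenever $f^*\le\tau$. Its length is at most $1+\Gamma(\tau/\eta)^\gamma$, where $\gamma$ is $2/3$ or $1/2$ and $\Gamma$ is of the order of the claimed bound at $\varepsilon=1$.

Minimize $\|x\|_1$ over $X$ in the scaled variables. In each of the three cases, the inequalities above show that the solution $z$ has $f(z)\le nf^*$. If $f(z)=0$ we are done. Otherwise $f^*$ lies in the interval $[l,u]:=[f(z)/n,f(z)]$.

While $u>8l$, make the run with $\tau=2l$ and $\eta=u/4$. If it returns a value at most $u/2$, halve $u$. If it does not, or if $X\cap B$ is empty, then $f^*>2l$, and we double $l$. Each pass halves $u/l$, so the lengths of these runs sum to $O(\Gamma+\ln 2n)=O(\Gamma)$. A final run with $\tau=u$ and $\eta=\varepsilon l$ completes the proof. ∎

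## 6. Lower bounds

We now allow any method that knows $f$ and a feasible point, and learns about $X$ only by submitting separable subproblems. It may be randomized and may do unlimited computation. For each subproblem it receives an optimal solution, or is told that the minimum is $+\infty$. The method of [Meyer 85] for differentiable objectives is of this kind, as are projection methods and PLC.

The lower bounds of [Grigoriadis and Khachiyan 96] and [Klein and Young 15] concern subproblems with linear objectives. Those of [Woodworth and Srebro 16] concern gradient and Euclidean proximal steps. Our instance uses the familiar device of a chain that is uncovered a little at a time [Nemirovski and Yudin 83]. The new difficulty is that the chain must resist *every* separable convex function.

Let $D$ be a positive integer and put $k:=32D$. Arrange $n=Dk^2$ variables in $D$ *levels*, each consisting of $k$ *columns* of $k$ variables. At each level $t$, make the following independent uniform choices:

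- a set $S_t$ containing one variable from every column of the level;
- one column $H_t$ of the level.

With $\mathbf 1_S$ denoting an incidence vector, define

$$v^t:=\mathbf 1_{S_1}+\dots+\mathbf 1_{S_t}\quad(v^0:=0),\qquad u^t:=v^{t-1}+\tfrac12\mathbf 1_{S_t}+\tfrac1{16}\mathbf 1_{H_t\setminus S_t}.$$

Let $\operatorname{up}(\cdots)$ denote the set of points of $[0,1]^n$ that dominate some convex combination of the listed points. Put

$$X_t^-:=\operatorname{up}(u^1,\dots,u^t),\qquad X_t^+:=\operatorname{up}(u^1,\dots,u^t,v^t),\qquad X:=X_D^+ .$$

The sets $X_t^-$ and $X_t^+$ depend only on the first $t$ levels. The points $u^{t+1},\dots,u^D,v^D$ all dominate $v^t$, so $X_t^-\subset X\subset X_t^+$.

We say that $\psi=\sum_j\psi_j$ is *settled at level $t$* if its minima over $X_t^-$ and $X_t^+$ are equal, possibly both $+\infty$.

**Lemma 4:** Fix $\psi$ and the choices at the levels before $t$. Then $\psi$ is settled at level $t$ with probability at least $1/18$.

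Pf: *Reduction to smooth monotone terms.* We may assume that each $\psi_j$ is finite somewhere in $[0,1]$. Define

$$\phi_j(a):=\min\{\psi_j(x)\mid x\in[0,1],\ x\ge a\}.$$

This function is closed, convex and nondecreasing. The minimum of $\psi$ over $\operatorname{up}(\cdots)$ equals the minimum of $\sum_j\phi_j$ over the convex hull of the listed points.

The Moreau envelopes $\min_b\{\phi_j(b)+\nu(a-b)^2\}$ are finite, convex, nondecreasing and continuously differentiable. They increase to $\phi_j$ as $\nu\to\infty$, so the corresponding minima over a compact set converge. Level $t$ has finitely many outcomes. Hence, if the lemma holds for each integer $\nu$, one set of outcomes of probability at least $1/18$ serves for infinitely many $\nu$, and so also in the limit. We may therefore assume that each $\phi_j$ is continuously differentiable.

*Reduction to two variables.* Consider a convex combination with weight $\theta$ on $u^t$ and weight $z-\theta$ on $v^t$. The levels after $t$ contribute a constant. Let $W(z)$ be the least cost on the levels before $t$, over all choices of the remaining weights. This function is convex and continuous on its domain, which is $[0,1]$ for $t>1$ and $\{1\}$ for $t=1$. It does not depend on level $t$.

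Up to a constant, the cost on level $t$ is

$$C(z,\theta):=\sum_{j\in S_t}\phi_j(z-\theta/2)+\sum_{j\in H_t\setminus S_t}\phi_j(\theta/16).$$

We must show that the minimum of $W(z)+C(z,\theta)$ over $0\le\theta\le z$ is attained with $\theta=z$. Put

$$\alpha(z):=\tfrac12\sum_{j\in S_t}\phi_j'(z/2),\qquad\beta(z):=\tfrac1{16}\sum_{j\in H_t\setminus S_t}\phi_j'(z/16).$$

At the point $(z,z)$ the partial derivatives of $C$ are $2\alpha(z)$ and $\beta(z)-\alpha(z)$. The derivative of $C(z,z)$ is $\alpha(z)+\beta(z)$.

*A reference point independent of level $t$.* For each column of level $t$, form the sum of $\phi_j'(z/2)$ over its variables. Let $\mu(z)$ be the $(k/2)$-th largest of these $k$ sums. Then $\mu$ is continuous, nonnegative and nondecreasing. Let $z_0$ minimize $W(z)+\frac18\int_0^z\mu$, and put $\mu_0:=\mu(z_0)$. Optimality gives

$$W(z)\ge W(z_0)-\tfrac18\mu_0(z-z_0)\qquad\text{on the domain of }W. \tag{7}$$

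Neither $z_0$ nor $\mu_0$ depends on $S_t$ or $H_t$. Consider the two independent events

$$\sum_{j\in S_t}\phi_j'(z_0/2)\ge\mu_0/4,\qquad\sum_{j\in H_t}\phi_j'(z_0/2)\le\mu_0 . \tag{8}$$

The second has probability at least $1/2$. The first is certain if $\mu_0=0$. Otherwise, take $k/2$ columns whose sums are at least $\mu_0$, and scale the entries of each down so that they sum to $\mu_0$. The total of the scaled entries selected by $S_t$ has mean $\mu_0/2$. It is a sum of independent terms in $[0,\mu_0]$, so its variance is at most $\mu_0^2/2$. By Cantelli's inequality, it is at most $\mu_0/4$ with probability at most $\frac{1/2}{1/2+1/16}=\frac89$. Thus both events in (8) hold with probability at least $1/18$.

*Conclusion when (8) holds.* We then have $\alpha(z_0)\ge\mu_0/8$, and $\beta(z)\le\mu_0/16$ for $z\le z_0$. By (7), the function $W(z)+C(z,z)$ is no smaller at any $z>z_0$ than at $z_0$. So it has a minimizer $\hat z\le z_0$. Write $\alpha,\beta$ for the values at $\hat z$. Optimality of $\hat z$ gives

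$$W(z)\ge W(\hat z)-(\alpha+\beta)(z-\hat z)\qquad\text{on the domain of }W. \tag{9}$$

We claim that $\alpha+\beta\ge\mu_0/8$. This is immediate if $\hat z=z_0$. If $\hat z<z_0$, it follows by adding (7) at $z=\hat z$ to (9) at $z=z_0$.

Since $\beta\le\mu_0/16$, we conclude that $\beta\le\alpha$. For $\theta\le z$, convexity now gives

$$C(z,\theta)\ge C(\hat z,\hat z)+2\alpha(z-\hat z)+(\beta-\alpha)(\theta-\hat z)\ge C(\hat z,\hat z)+(\alpha+\beta)(z-\hat z).$$

Adding (9) shows that $(\hat z,\hat z)$ is optimal. ∎

**Theorem 4:** Let $T\ge0$, $D:=72T+73$ and $n:=1024D^3$. For each of (a), (b), (c) below there is an objective of the stated kind with the following property. For every method that submits at most $T$ separable subproblems, there are a polytope $X\subset\mathbb R^n$, a feasible starting point, and a rule for choosing among optimal solutions of subproblems, such that with probability at least $3/4$ the output $x$ is infeasible or satisfies the stated inequality.

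(a) $f(x)-f^*\ge GR/(32D^{3/2})$. Here $f$ is a maximum of $32D^2+1$ affine functions, and the hypotheses of Theorem 2 hold with $L=0$ and any prescribed $G,R>0$.

(b) $f(x)-f^*\ge LR^2/(2048D^2)$. Here the hypotheses of Theorem 2 hold with $m=1$, $G=0$ and any prescribed $L,R>0$.

(c) $f(x)\ge2f^*>0$. Here $f(x)=\|Mx\|_\infty$, $M$ is a 0–1 matrix with one nonzero in each column, and $X\subset[0,1]^n$.

Pf: Take the random polytope $X$ above, with starting point $u^1$. If $\psi$ is settled at some level, let $t$ be the first such level and answer with the least-norm minimizer over $X_t^-$, or report $+\infty$. This answer is correct, because $X_t^-\subset X\subset X_t^+$, and it depends only on $\psi$ and the first $t$ levels. Answer all other subproblems in any correct way.

Fix the random choices of the method. Treat its output $x$ as an extra subproblem, with $\psi$ the indicator function of $\{x\}$. Pad the run so that there are exactly $T+1$ subproblems.

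Expose level 1 at the start. For each subproblem in turn, expose new levels one at a time until it is settled at the level just exposed. Its answer, and hence the next subproblem, is then determined by the exposed levels. Stop if the levels run out.

By Lemma 4, each exposure settles the current subproblem with conditional probability at least $1/18$. The expected number of exposures after level 1 is therefore at most $18(T+1)=(D-1)/4$. By Markov's inequality, all $T+1$ subproblems are settled with probability at least $3/4$.

If the last one is settled at level $t$ and $x\in X$, then $x\in X_t^+$, and so $x\in X_t^-\subset X_D^-$. By averaging, there is a fixed choice of the levels for which, with probability at least $3/4$ over the method's own choices, $x$ is infeasible or lies in $X_D^-$.

For a column $H$, let $\ell_H(x):=\sum_{j\in H}x_j$. The feasible point $v^D$ has $\ell_H=1$ for every column, and $\|v^D-u^1\|\le R:=\sqrt{Dk}$. On the other hand, a point $x\in X_D^-$ dominates some convex combination $\sum_t\theta_tu^t$. Hence

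$$\ell_{H_t}(x)\ge k\theta_t/16=2D\theta_t\qquad(t=1,\dots,D),$$

and these $D$ lower bounds have average 2.

For (a), take $f:=\max\{0,\max_H(\ell_H-1)\}$ with $c_1=0$. Then $G=\sqrt k$ and $f^*=f(v^D)=0$, while $f(x)\ge1=GR/(32D^{3/2})$.

For (b), take $f:=\frac12\sum_H\max\{0,\ell_H-1\}^2$. Then $L=k$ and $f^*=f(v^D)=0$. By Jensen's inequality, $f(x)\ge D/2=LR^2/(2048D^2)$.

In both cases, rescaling $x$ and $f$ gives any prescribed values of the constants.

For (c), take $f:=\max_H|\ell_H|$. Then $0<f^*\le1$ and $f(x)\ge2$. ∎

Parts (a) and (b) show that Theorem 2 is optimal up to the factor $(\ln2m)^{1/3}$, once $n$ and $m$ are at least the stated polynomials in the number of subproblems. Part (c) shows that order $n^{1/3}$ subproblems are needed for any approximation ratio below 2. This matches Theorem 3(a) for $p=\infty$ and fixed $\varepsilon<1$, up to $(\ln 2mn)^{1/3}$.

Two questions are left open. We have not shown that the joint dependence on $n$ and $\varepsilon$ in Theorem 3(a) is optimal. For arbitrary absolute norms at fixed accuracy, our bounds leave the exponent of $n$ between $1/3$ and $1/2$.

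## 7. Computational aspects

Each subproblem of PLC is a linear program in which the variables of (NLP) are split into bounded segments, and no other constraints are added. If $X$ is a set of network flows, it is a minimum cost flow problem on the same nodes. If $X$ is a product, it separates into independent problems. This remains true however the objective couples the variables.

The uniform grid of section 2 was chosen for simplicity. In the spirit of [Meyer 79] and [Hochbaum and Shanthikumar 90], it may be replaced by a few coarse local grids.

**Lemma 5:** A point of $X\cap B$ satisfying (1) can be found with $O(\ln2\kappa)$ linear programs, each having $O(\ln2\kappa)$ segments per variable.

Pf: One linear program gives a point $x\in X\cap B$. Put $h:=R/(8\kappa)$. In the shifted function

$$s(d):=q(x+d)-q(x)=\nabla q(x)\cdot d+\tfrac\lambda2\|d\|^2,$$

interpolate each $d_j^2$ at $0,\pm h,\pm2h,\pm4h,\dots$, until $[-2R,2R]$ is covered. The interpolant lies between $d_j^2$ and $\frac98d_j^2+h^2/4$. Since $n\lambda R^2\le\kappa\eta$, the resulting function $\tilde s$ satisfies

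$$s(d)\le\tilde s(d)\le\tfrac89\,s(\tfrac98d)+\eta/(512\kappa).$$

Minimize $\tilde s$ subject to $x+d\in X\cap B$, move to the solution, and repeat. Let $\delta$ be the excess of $q(x)$ over its minimum on $X\cap B$.

After one step $\delta\le\kappa\eta$, because $0\le\tilde s-s\le n\lambda R^2$ on the feasible steps. Comparison with $8/9$ of the step to the minimizer of $q$ shows that each further step replaces $\delta$ by at most $\delta/9+\eta/(512\kappa)$. Thus $\delta\le\eta/(32\kappa)$ after $O(\ln2\kappa)$ steps.

Finally, let $x'\in X\cap B$ and $\theta:=1/(8\kappa)$. Then

$$-\delta\le s(\theta(x'-x))\le\theta\,\nabla q(x)\cdot(x'-x)+2\theta^2\kappa\eta .$$

Dividing by $\theta$ gives (1). ∎

Every run of length $T$ in sections 4 and 5 has $\kappa=O(nT^2)$. So the coarse grids cost only a logarithmic factor in the number of linear programs.

The exact centroid is not needed either. Lemma 3 uses only the property that every halfspace containing $w^i$ has probability at least $1/3$. With high probability, the mean of polynomially many independent samples from the density has this property, and log-concave densities can be sampled by random walks [Bertsimas and Vempala 04], [Lovász and Vempala 07]. The sampling, the minimization (2), and step (4) are all independent of the constraints defining $X$.

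This work may nevertheless be substantial. We have not analyzed total running time, and we report no experiments. The theorems concern the number of times that the constraints must be consulted.
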